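# Optimal Selection from Adversarial Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the $r$-th largest of $n$ items when an adaptive adversary decides every comparison between items whose values differ by at most $1$. For general $r$, the best known near-linear algorithm uses $O(n\log n)$ comparisons and has error $4$. It was open whether any constant error can be achieved with $O(n)$ comparisons. We give an algorithm, PathSelect, that reduces selection of any rank to maximum finding without increasing the error. It attains the optimal error $2$ with $O(n\log(1/\delta))$ comparisons, where $\delta$ is the failure probability. It attains error $3$ with $O(n)$ comparisons for any inverse-polynomial $\delta$. We also prove that every error below $3$ requires $\Omega(n\log(1/\delta))$ comparisons for all $\delta\ge\exp(-n^{1/3})$, even for the maximum. Thus $3$ is exactly the smallest error achievable with high probability from linearly many comparisons.

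## 1 Introduction

We study the problem of finding an item of a given rank, such as the median, by questioning a judge who is reliable only when two items are clearly different. Human raters behave this way below the threshold of a just noticeable difference, and so do statistical tests between two candidate models of similar quality. Close calls need not be independent or unbiased, and may depend on the earlier questions. Repeating a question therefore need not help.

Ajtai et al. (2016) model this as follows. Each of $n$ items has an unknown real value. A comparison returns the larger item if the two values differ by more than $1$, and is otherwise decided by an adaptive adversary. An algorithm selects rank $r$ with *error* $k$ if the value of its output is within $k$ of the $r$-th largest value. No error below $2$ can be achieved reliably, even by comparing all pairs.

For the maximum, error $3$ is achievable with high probability using $O(n)$ comparisons. Error $2$ is achievable with probability $1-\delta$ using $O(n\log(1/\delta))$ comparisons (Ajtai et al., 2016; Acharya et al., 2018). For general ranks, Trevisan (2024) obtains error $4$ using $O(n\log n)$ comparisons, and the best bound for error $2$ is $O(n^{3/2})$. These results leave three questions open. Can the median be found with constant error from linearly many comparisons? Can its error be reduced to $2$ at near-linear cost? Is the factor $\log(1/\delta)$ necessary?

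We answer all three. First, we give an algorithm that selects any rank with two calls to a maximum-finding routine and essentially linear overhead (Section 5). Second, we show that it inherits the error of that routine (Sections 6.1 and 6.2). Third, we prove a matching lower bound for every error below $3$ (Section 6.3). The table summarizes the bounds for a general rank.

| Error | Failure probability | Previously | This paper |
|---|---|---|---|
| $2\le k<3$ | constant | $O(n^{3/2})$ | $\Theta(n)$ |
| $2\le k<3$ | $\delta\ge\exp(-n^{1/3})$ | $O(n^{3/2})$ | $\Theta(n\log(1/\delta))$ |
| $k\ge 3$ | $1/\mathrm{poly}(n)$ | $O(n\log n)$ for $k\ge4$ | $\Theta(n)$ |

### 1.1 Selection and Approximate Sorting

Trevisan (2024) calls an item a $k$-approximate selection of rank $r$ if it occupies position $r$ in some ordering whose inverted pairs all differ by at most $k$. This agrees with our definition. The $r$-th item of such an ordering is within $k$ of the $r$-th largest value. Conversely, moving any item within $k$ of that value to position $r$ of the true ordering inverts only pairs that differ by at most $k$.

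## 2 Related Work

### 2.1 Adversarial Comparisons

Ajtai et al. (2016) give deterministic algorithms, including one that sorts with error $2$ using $O(n^{3/2})$ comparisons. They also give a randomized linear algorithm for the maximum with error $3$. Acharya et al. (2018) distinguish adaptive from non-adaptive adversaries, obtain error $2$ for the maximum, and apply the model to density estimation. We use their algorithm as a subroutine. Gopi et al. (2020) use the model for locally private hypothesis selection. The closest work to ours is Trevisan (2024), which gives the first near-linear selection algorithm with constant error against the adaptive adversary.

Deterministic maximum finding with error $2$ needs $\Omega(n^{4/3})$ comparisons (Ajtai et al., 2016), as does finding a king in a tournament (Shen et al., 2003). From these arguments we borrow the idea of letting rarely compared items win. Their adversaries choose the values after seeing the whole run. Against a randomized algorithm the values must be fixed in advance, and most of our lower-bound construction serves this requirement.

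### 2.2 Relation to Noisy Comparisons and Bandits

Feige et al. (1994) study selection when comparisons err independently, so that repetition removes the noise. In stochastic bandits, the LUCB algorithm (Kalyanakrishnan et al., 2012) checks a tentative top set by examining its weakest member and the strongest non-member. We examine the analogous pair, and then search along a path of comparisons that joins them. The path comes from the median-of-medians method of Blum et al. (1973).

## 3 Motivation

The standard selection methods fail in this model. Quickselect can take quadratic time: if all values are equal, the adversary lets every pivot lose to everything. Median-of-medians can be made to finish in linear time, but it infers order through chains of comparisons, and each link can add $1$ to the error. A random sample locates a rank only approximately. This is not enough when the items form two distant clusters whose sizes differ by one.

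Maximum-finding algorithms have to protect just one item from being discarded. For the median, wrongly discarding any one of $n/2$ items changes the target, and its value may change by an arbitrary amount. Protecting all these items by a union bound costs a factor of $\log n$.

We instead allow a first partition to be badly wrong. Its top part always contains an item no larger than the target, and its bottom part always contains an item no smaller. A chain of wins leads from the first item to the second. Values can rise by at most $1$ at each step of this chain, so the chain passes close to the target. It remains to find where.

## 4 Setting

The items are $[n]=\{1,\dots,n\}$. Their values $v(u)\in\mathbb R$ are fixed before the algorithm starts. A comparison of $u$ and $w$ names a winner, and we write $u\to w$ if $u$ beats $w$. An answer is *legal* if
$$u\to w\quad\Longrightarrow\quad v(u)\ge v(w)-1. \tag{1}$$
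An *adversary* is any rule that chooses legal answers as a function of the values and all queries so far.

Let $v^*$ be the $r$-th largest value, counted with multiplicity. An algorithm is *$(k,\delta)$-PAC for rank $r$* if, for all values and all adversaries, its output $y$ satisfies
$$\mathbb P\big(|v(y)-v^*|>k\big)\le\delta .$$
Its *cost* is its largest expected number of comparisons over all values and adversaries. We write $Q_k(n,r,\delta)$ for the infimum of the costs of such algorithms. Throughout, $0<\delta\le1/3$, and $\log$ is the natural logarithm.

## 5 Algorithm

PathSelect uses two subroutines. The first, Max, finds an approximate maximum of a set. Running it with all answers reversed gives a routine Min. The second, Split$(S,r)$, partitions $S$ into $T$, $\{c\}$ and $B$ with $|T|=r-1$. It also records a short walk of wins from each item of $T$ to $c$, and from $c$ to each item of $B$ (Lemma 1).

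The algorithm stores all answers and never asks about a pair twice. When a pivot is compared with a set that contains it, we count the pivot among the items it beats, and not among those that beat it.

**Algorithm 1: PathSelect**

*Input:* rank $r$, failure probability $\delta$, routine Max.

1. Let $(T,c,B)=\text{Split}([n],r)$.
2. Let $z=\text{Min}(T\cup\{c\})$ and $z'=\text{Max}(B\cup\{c\})$.
3. Compare all pairs of items on the recorded walk $z\to\cdots\to c\to\cdots\to z'$. Let $w_1\to\cdots\to w_\ell$ be a shortest path from $w_1=z$ to $w_\ell=z'$ among these items.
4. Set $a=1$, $b=\ell$, $M=[n]$, $\rho=r$ and $s=\lceil 8\log(6n/\delta)\rceil$.
5. While $a<b$, perform the first case that applies.
   - **(a)** $|M|\le2s$. Compare $w_a$ with all of $M$. If at least $\rho$ items beat it, increase $a$ by one. Otherwise set $b=a$.
   - **(b)** $\rho\le|M|/2$. Compare $w_a$ with a uniformly random $s$-subset of $M$. If it beats at least $s/4$ of these items, delete those it beats from $M$. Otherwise increase $a$ by one.
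   - **(c)** $\rho>|M|/2$. Compare $w_b$ with a uniformly random $s$-subset of $M$. If at least $s/4$ of these items beat it, delete those that do from $M$ and subtract their number from $\rho$. Otherwise decrease $b$ by one.
6. Let $p=\max(1,a-3)$ and $p'=\min(\ell,a+3)$. Compare each of $w_p,\dots,w_{p'}$ with all $n$ items. Call it *low* if at least $r$ items beat it, and *high* otherwise.
7. If $w_p$ is high, return it. Otherwise return $w_j$ for the largest $j\le p'$ such that $w_p,\dots,w_j$ are all low.

Only items on the path can be returned. The set $M$ is used for counting, with its $\rho$-th largest value standing in for $v^*$. Each round of step 5 either moves a pointer along the short path or pays for its comparisons by shrinking $M$.

## 6 Analysis

Theorem 1 establishes correctness, Theorem 2 bounds the cost, and Theorem 3 gives the lower bound. The proofs are in the Appendix.

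### 6.1 PAC Guarantee

**Theorem 1.** *Let $k\ge2$. If Max is $(k,\delta/3)$-PAC for the maximum, then PathSelect is $(k,\delta)$-PAC for rank $r$.*

### 6.2 Comparison Complexity

**Theorem 2.** *If Max has cost at most $H$ on sets of at most $n$ items, then PathSelect has cost at most*
$$2H+O\big(n+\sqrt n\log(1/\delta)\big).$$
*Consequently, for every rank $r$ and every fixed $\gamma>0$,*
$$Q_2(n,r,\delta)=O\big(n\log(1/\delta)\big),\qquad Q_3(n,r,n^{-\gamma})=O(n).$$

### 6.3 Lower Bound

**Theorem 3.** *There are absolute constants $c_0>0$ and $n_0$ such that, for all $k<3$, $n\ge n_0$, $r\in[n]$ and $\delta\le1/3$,*
$$Q_k(n,r,\delta)\ \ge\ c_0\,n\,\min\{\log(1/\delta),\,n^{1/3}\}.$$
*Moreover, $Q_k(n,r,\delta)\ge c_0n$ for every finite $k$.*

The hard instances use only the values $0,1,2,3$. One hidden item has value $3$, and it can lose only to items of value $2$. We show that after $qn$ comparisons, with probability $e^{-O(q)}$, this item is still hidden and the output has value $0$.

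### 6.4 Remarks

- Theorem 3 shows that the maximum-finding algorithm of Acharya et al. (2018) has optimal dependence on $\delta$ for $\delta\ge\exp(-n^{1/3})$.
- Against a non-adaptive adversary, Quickselect finds the maximum with error $2$, never fails, and costs less than $2n$ (Acharya et al., 2018). Theorem 3 therefore separates the two kinds of adversary.
- Some cap on $\log(1/\delta)$ is necessary in Theorem 3, because $O(n^{3/2})$ comparisons suffice deterministically. At our cap, the theorem extends the deterministic $\Omega(n^{4/3})$ bound to randomized algorithms.

## 7 Conclusion

Under adversarial comparisons, selecting any rank is essentially no harder than finding the maximum. Error $3$ has linear cost at any inverse-polynomial failure probability. Each error in $[2,3)$ costs a further factor of $\Theta(\log(1/\delta))$.

Two ranges remain open. For errors in $[2,3)$ and $\delta<\exp(-n^{1/3})$, our bounds do not match. For errors of at least $3$, we have not determined the cost when $\delta$ is smaller than every inverse polynomial.

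## References

- J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky and A. T. Suresh (2018). Maximum selection and sorting with adversarial comparators. *JMLR*. arXiv:1606.02786.
- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson (2016). Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*. arXiv:1501.02911.
- M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan (1973). Time bounds for selection. *JCSS*.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM Journal on Computing*.
- S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang (2020). Locally private hypothesis selection. *COLT*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.
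- J. Shen, L. Sheng and J. Wu (2003). Searching for sorted sequences of kings in tournaments. *SIAM Journal on Computing*.
- C. Trevisan (2024). Sorting and selection in rounds with adversarial comparisons. *SODA*. arXiv:2310.09483.

## 8 Appendix

### 8.1 PAC Guarantee

We first construct Split. It is the method of Blum et al. (1973), arranged so that it does not rely on transitivity.

**Lemma 1.** *Let $|S|=m$ and $1\le r\le m$. Whatever the answers, a deterministic procedure using at most $50m$ comparisons finds a partition $(T,\{c\},B)$ of $S$ with $|T|=r-1$. It also finds walks of wins, of length at most $10\sqrt m$, from each item of $T$ to $c$ and from $c$ to each item of $B$.*

*Proof.* We use induction on $m$. Every tournament has a directed Hamiltonian path. If $m\le100$, compare all pairs and cut such a path at its $r$-th item. Both bounds then hold.

Otherwise form $g=\lfloor m/5\rfloor$ disjoint groups of five. Compare all pairs in each group, and order the group along a Hamiltonian path. Recursively split the $g$ middle items at rank $\lceil g/2\rceil$, obtaining $(T',c',B')$. Build two sets $T''$ and $B''$ as follows.

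- If a group's middle item is in $T'$, put its first three items in $T''$.
- If a group's middle item is in $B'$, put its last three items in $B''$.
- From the group of $c'$, put the first two items in $T''$ and the last two in $B''$.
- Compare every remaining item other than $c'$ with $c'$. Put it in $T''$ if it wins and in $B''$ if it loses.

Each item of $T''$ has a walk to $c'$, and each item of $B''$ has a walk from $c'$, of length at most $10\sqrt{m/5}+2$. Both sets have at least $3g/2-1$ items. Hence both have at most $0.7m+2\le0.72m$ items.

If $|T''|=r-1$, return $(T'',c',B'')$. If $|T''|\ge r$, recursively split $T''$ at rank $r$ into $(T,c,B_0)$, and return $(T,c,B_0\cup\{c'\}\cup B'')$. Since $c\in T''$, the added items are reached from $c$ through $c'$ in at most $20\sqrt{m/5}+4\le10\sqrt m$ steps. The case $|T''|<r-1$ is symmetric.

The number of comparisons is at most $3m+50(0.2m+0.72m)\le50m$. ∎

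The next lemma says what one learns by comparing an item with a whole set.

**Lemma 2.** *Let $\mu$ be the $\rho$-th largest value in a set $M$, and let $w$ be compared with all of $M$. If at least $\rho$ items beat $w$, then $v(w)\le\mu+1$. Otherwise $v(w)\ge\mu-1$.*

*Proof.* At most $\rho-1$ items of $M$ have value above $\mu$. So in the first case, an item of value at most $\mu$ beats $w$. At least $\rho$ items have value at least $\mu$. So in the second case, one of them equals $w$ or loses to $w$. Both claims follow from (1). ∎

Write $\mu$ for the current $\rho$-th largest value in $M$ during step 5. This is well defined. Deletions remove at most $s$ items and occur only when $|M|>2s$, so the conditions of cases (b) and (c) preserve $1\le\rho\le|M|$.

Call a round *misleading* if case (b) moves $a$ although $v(w_a)>\mu+1$, or case (c) moves $b$ although $v(w_b)<\mu-1$.

**Lemma 3.** *With probability at least $1-\delta/3$, no round is misleading.*

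*Proof.* Condition on the history before a round. In case (b), more than half of $M$ has value at most $\mu$. If $v(w_a)>\mu+1$, then $w_a$ must beat every such item. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), the sample contains fewer than $s/4$ of them with probability at most $e^{-2s(1/4)^2}=e^{-s/8}$. Case (c) is symmetric.

Every round deletes an item or moves a pointer, so there are at most $2n$ rounds. Finally, $2ne^{-s/8}\le\delta/3$. ∎

**Lemma 4.** *If no round is misleading, the following hold throughout step 5.*

1. *$\mu\ge v^*$, or some $j\le a$ has $v(w_j)\ge v^*-1$.*
2. *$\mu\le v^*$, or some $j\ge b$ has $v(w_j)\le v^*+1$.*
3. *$a=1$, or some $j\ge a-1$ has $v(w_j)\le v^*+1$.*
4. *$b=\ell$, or some $j\le b+1$ has $v(w_j)\ge v^*-1$.*

*Proof.* All four hold initially. Pointer moves cannot invalidate statements 1 and 2, and deletions do not affect statements 3 and 4.

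Consider a deletion in case (b). It cannot increase $\mu$, so statement 2 persists. The inequality $\mu\ge v^*$ says that at least $\rho$ items of $M$ have value at least $v^*$. It can become false only if such an item is deleted. That item lost to $w_a$, so $v(w_a)\ge v^*-1$ and statement 1 persists.

A deletion in case (c) preserves $|M|-\rho+1$, the rank of $\mu$ counted from the bottom. It therefore cannot decrease $\mu$, and statement 1 persists. The inequality $\mu\le v^*$ can become false only if an item of value at most $v^*$ is deleted. That item beat $w_b$, so $v(w_b)\le v^*+1$ and statement 2 persists.

Just before $a$ increases, we have $v(w_a)\le\mu+1$, either by Lemma 2 or because the round is not misleading. By statement 2 and $a\le b$, some $j\ge a$ has $v(w_j)\le v^*+1$. This gives statement 3 after the move.

Just before $b$ decreases in case (c), we have $v(w_b)\ge\mu-1$. By statement 1, some $j\le b$ has $v(w_j)\ge v^*-1$, which gives statement 4 after the move. If case (a) sets $b=a$, then $v(w_a)\ge\mu-1$ by Lemma 2, and statement 1 supplies such an index $j\le a$. ∎

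#### 8.1.1 Proof of Theorem 1

The sets passed to Min and Max are determined before these routines use their random bits. So with probability at least $1-\delta$, both routines succeed and no round is misleading. Assume this event.

The set $T\cup\{c\}$ has $r$ items, so its minimum is at most $v^*$. The set $B\cup\{c\}$ has $n-r+1$ items, so its maximum is at least $v^*$. Hence
$$v(w_1)\le v^*+k,\qquad v(w_\ell)\ge v^*-k. \tag{2}$$
The path is a shortest one and all its pairs have been compared. Thus $w_j\to w_i$ whenever $j\ge i+2$, and
$$v(w_i)\le v(w_j)+1\qquad\text{for } j\ge i+2. \tag{3}$$

Step 5 ends with $a=b$. We claim that
$$v(w_p)\le v^*+k,\qquad v(w_{p'})\ge v^*-k. \tag{4}$$
If $p=1$, the first inequality is (2). Otherwise $p=a-3$, and statement 3 of Lemma 4 gives $j\ge p+2$ with $v(w_j)\le v^*+1$. By (3), $v(w_p)\le v^*+2\le v^*+k$. The second inequality follows in the same way from statement 4.

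By Lemma 2, low items have value at most $v^*+1$, and high items have value at least $v^*-1$. If the algorithm returns a high $w_p$ or a low $w_{p'}$, then (4) shows that its error is at most $k$. Otherwise it returns a low $w_j$ such that $w_{j+1}$ is high. Since $w_j\to w_{j+1}$,
$$v^*-2\le v(w_{j+1})-1\le v(w_j)\le v^*+1 . \qquad ∎$$

### 8.2 Comparison Complexity

For error $2$ we use the following result.

**Lemma 5** (Acharya et al., 2018, algorithm COMB). *Against adaptive adversaries, there is a $(2,\delta)$-PAC algorithm for the maximum of $n$ items with cost $O(n\log(1/\delta))$.*

Linear maximum finding with error $3$ is due to Ajtai et al. (2016). For completeness, we derive the form we need from the modified knock-out of Acharya et al. (2018).

**Lemma 6.** *For each fixed integer $t\ge1$, there is a $(3,n^{-t/3})$-PAC algorithm for the maximum of at most $n$ items with cost $O(n)$.*

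*Proof.* Let $h=\lceil n^{1/3}\rceil\lceil\log_2n\rceil$. Run a knock-out tournament with uniformly random pairings, giving any unpaired item a bye. Before each round, copy $h$ independent uniform samples from the surviving items into a reserve. Add the final winner to the reserve as well.

Fix a maximum item $x$, and call an item *near* if its value is at least $v(x)-1$. If the reserve has no near item, then in some round $x$ was paired with a near item and none of the $h$ samples was near. If a fraction $f$ of the survivors is near, this has conditional probability at most $f(1-f)^h\le1/h$. There are at most $\lceil\log_2n\rceil$ rounds, so the reserve has no near item with probability at most $n^{-1/3}$.

Repeat the tournament $t$ times with fresh randomness and pool the reserves. The pool contains a near item with probability at least $1-n^{-t/3}$. Compare all pairs in the pool and return an item with the most wins. Such an item reaches every other item of the pool by at most two wins, so its value is at least $v(x)-3$. The cost is $tn+O(t^2n^{2/3}\log^4n)=O(n)$. ∎

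#### 8.2.1 Proof of Theorem 2

Step 1 uses at most $50n$ comparisons, and step 2 costs at most $2H$. The walk in step 3 has at most $20\sqrt n+1$ items. So that step uses $O(n)$ comparisons, and $\ell=O(\sqrt n)$.

In step 5, a deleting round uses at most four comparisons per deleted item, for a total of at most $4n$. There are at most $\ell$ other rounds, each using at most $2s$ comparisons. Step 6 uses at most $7n$. Since $\ell s=O(n+\sqrt n\log(1/\delta))$, the first claim follows.

The two consequences follow from Theorem 1, using Lemma 5 for error $2$ and Lemma 6 with $t=\lceil3\gamma\rceil+3$ for error $3$. ∎

### 8.3 Lower Bound

Theorem 3 rests on the following statement about the maximum.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $q\ge1$ be an integer and let $n\ge2\cdot10^{10}q^3$. For every algorithm of cost at most $qn$, there are values and an adversary for which the output is $3$ below the maximum with probability at least $e^{-Cq}$.*

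Set
$$d=100q,\qquad D=40d^2,\qquad \eta=\frac1{400d},\qquad J=\big(400d(D+1)\big)^2 .$$
Then $n\ge2\cdot10^4d^3$. Our adversaries repeat their answer when a pair is queried again, so we may assume that no pair is queried twice.

For the analysis, cut the algorithm off if it attempts more than $4qn$ comparisons, and in that case designate an arbitrary output. Call the output $y$. Then compare $y$ with new opponents until it has taken part in at least $d$ comparisons. The resulting *run* has at most $N=5qn=dn/20$ comparisons.

We first describe a random way of answering that makes no reference to values. We then produce the same distribution of answers from values fixed in advance.

#### 8.3.1 The base process

Item $u$ has *class* $\kappa(u)=u\bmod3\in\mathbb Z_3$. Independently for all items, draw

- a uniform *type* $\theta(u)\in[J]$,
- a uniform *label* $\lambda(u)\in\mathbb Z_3$, and
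- a *flag* $F(u)\in\{0,1\}$ with $\mathbb P(F(u)=1)=\eta$.

An item is *fresh* during its first $d$ comparisons. After that it is *active* until it is *retired*, which is permanent. An item retires once it has taken part in $D$ comparisons. It may also retire through the following check.

**Collision check.** Some comparisons will be called *open*. Let $O(u)$ be the set of opponents of $u$ in earlier open comparisons. When two active items $u,w$ are queried, test whether $\theta(u)=\theta(u')$ for each $u'\in O(w)$, and whether $\theta(w)=\theta(w')$ for each $w'\in O(u)$. If all tests are negative, the comparison is open. Otherwise there is a *collision*: before the query is answered, we retire $u$, $w$, and every item in a positive test.

By construction, the items of each set $O(u)$ have distinct types. In particular, a collision retires at most four items.

**Answers.** A flagged fresh item *forfeits* each comparison independently with probability $1/2$. No other item forfeits. We say that $u$ *targets* $w$ if $u$ is retired and $\lambda(u)=\kappa(w)$. A query is answered by the first rule that applies.

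1. If exactly one item forfeits, it loses.
2. If exactly one item is fresh, it wins.
3. If both are fresh, class $i$ beats class $i+1$. Within a class, the smaller index wins.
4. If the comparison is open, a fair coin decides it.
5. If exactly one item targets the other, the targeting item wins.
6. If exactly one item is active, it wins. Otherwise the smaller index wins.

These answers are legal when all values are equal. By Markov's inequality, the run is therefore cut off with probability at most $1/4$.

The *record* $R$ consists of the algorithm's random bits, all types, all queries, answers and forfeits, and the labels of $y$ and of the retired items. It omits the flags and the other labels.

Let $E$ be the set of *exposed* items at the end of the run. It consists of

- the retired items,
- the items that have forfeited,
- the items of type $\theta(y)$ and their opponents in open comparisons, and
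- the first $d$ opponents of $y$.

An item $x$ is *eligible* if $\kappa(x)=\lambda(y)-1$, it took part in at most $d$ comparisons, it is not in $E$, and it lost to no item of $E$. Both $E$ and eligibility are determined by $R$.

**Lemma 7.** *With probability at least $1/2$, the run is not cut off and at least $n/10$ items are eligible.*

*Proof.* We first bound the probability of a collision. An active item $u$ has been involved in at most $2D^2$ type tests. At most $D^2$ come from its own comparisons, and at most $D^2$ come from comparisons of items in $O(u)$. All these tests were negative, since $u$ is not retired.

The run depends on $\theta(u)$ only through such tests. Condition on all other randomness and on the test outcomes so far. Then $\theta(u)$ is uniform on the types it has not been tested against, and there are at least $J-2D^2\ge J/2$ of these. So $\theta(u)$ matches a type in $O(w)$ with probability at most $2D/J$. The same bound holds with $u$ and $w$ exchanged. Each query therefore causes a collision with probability at most $4D/J$.

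Next let $n_i$ be the number of items of type $i$. Since $\max_in_i\le1+\big(\sum_in_i(n_i-1)\big)^{1/2}$, Jensen's inequality gives $\mathbb E\max_in_i\le1+n/\sqrt J$. It follows that
$$\mathbb E|E|\ \le\ \frac{2N}{D}+\frac{16ND}{J}+\eta n+\frac{(D+1)n}{\sqrt J}+(D+1+d).$$
Each of these five terms is at most $n/(400d)$. By Markov's inequality, $(d+1)|E|\le n/10$ with probability at least $3/4$.

Each class has at least $3n/10$ items. At most $2N/d=n/10$ items take part in more than $d$ comparisons. An item that is fresh and does not forfeit can lose only by rule 3, to another fresh item. So each item of $E$ disqualifies itself and at most $d$ of the remaining candidates. When $(d+1)|E|\le n/10$, at least $n/10$ items are eligible. Subtracting the probability of a cut-off proves the lemma. ∎

#### 8.3.2 The planted process

In addition to the types, labels and flags, draw the following independently and uniformly:

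- a tuple $\omega=(\theta_0,\kappa_0,\lambda_0,x)\in[J]\times\mathbb Z_3\times\mathbb Z_3\times[n]$;
- for each item $u$, bits $\alpha(u),\beta(u)$ and a string $\sigma_u\in\{0,1\}^d$.

The planted process follows the base process, except that it generates two kinds of coin tosses differently.

- A flagged item $u$ whose $j$-th opponent is $w$, with $j\le d$, forfeits if and only if $\sigma_u(j)\oplus\alpha(w)=1$.
- In an open comparison between an item of type $\theta_0$ and an item $w$ of another type, $w$ wins if and only if $\beta(w)=1$. We then say that $\beta(w)$ has been *read*.

**Lemma 8.** *In the planted process, $R$ is independent of $\omega$ and has the same law as in the base process. Given $(R,\omega)$, the flags, the bits $\alpha(u)$, the unread bits $\beta(u)$ and the unrecorded labels are mutually independent. All but the flags are uniform. Each flag equals $1$ with probability at least $\eta2^{-d}$, and with probability at most $\eta$ if its item never forfeited.*

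*Proof.* Fix the algorithm's random bits, $\omega$, $\alpha$, the types and the flags. Each bit $\sigma_u(j)$ is used at most once. Each bit $\beta(w)$ is also read at most once, because $O(w)$ contains at most one item of type $\theta_0$. So every forfeit decision of a flagged fresh item, and every open comparison, is decided by a previously unused fair bit.

Consider a record consistent with the rules and with the fixed types and algorithm bits. Suppose it has $e$ open comparisons and $g$ recorded labels, and that $u$ takes part in $d_u\le d$ comparisons while fresh. Its conditional probability is
$$2^{-e}\,3^{-g}\prod_u\phi_u(F(u)),\qquad \phi_u(1)=2^{-d_u},\quad \phi_u(0)=\mathbf 1\{u\text{ never forfeits}\}.$$
The event that this record occurs does not constrain the unread bits or the unrecorded labels.

The expression does not depend on $(\omega,\alpha)$, and it is the same in the base process. It also factorizes over the flags. This proves the claims about the law of $R$, independence and uniformity.

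By Bayes' rule, an item that forfeited is flagged with probability $1$. Any other item is flagged with probability
$$\frac{\eta2^{-d_u}}{1-\eta+\eta2^{-d_u}}\in[\eta2^{-d},\eta]. \qquad ∎$$

We now assign the values. Call $u$ a *decoy* if
$$F(u)=1,\quad\sigma_u=0,\quad\theta(u)=\theta_0,\quad\kappa(u)=\kappa_0,\quad\lambda(u)=\lambda_0 .$$
Call $w$ a *guard* if
$$F(w)=0,\quad\alpha(w)=\beta(w)=1,\quad\theta(w)\ne\theta_0,\quad\kappa(w)\ne\lambda_0,\quad\lambda(w)=\kappa_0 .$$
Give $x$ value $3$. Among the other items, give guards value $2$, decoys value $0$, and the rest value $1$. These values are fixed before the run and are independent of the algorithm's random bits.

**Lemma 9.** *Every answer of the planted process is legal, except when $x$ loses to an item that is not a guard.*

*Proof.* The item $x$ may legally beat anything, and may legally lose to a guard. Among the other items, the only requirement is that a guard $w$ beats a decoy $u$. Note that $w$ never forfeits. There are five cases.

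- If $u$ is fresh, it forfeits, because $\sigma_u=0$ and $\alpha(w)=1$. Then $w$ wins by rule 1.
- If only $w$ is fresh, it wins by rule 2.
- If the comparison is open, $w$ wins because $\beta(w)=1$.
- If neither is fresh and $w$ is retired, then $w$ targets $u$. Also $u$ does not target $w$, since $\kappa(w)\ne\lambda_0$. So $w$ wins by rule 5.
- If $w$ is active and $u$ is retired, neither targets the other. So $w$ wins by rule 6. ∎

#### 8.3.3 Proof of Proposition 1

The adversary follows the planted process for as long as its answers are legal, and answers truthfully from then on. Let $\mathcal A$ be the event that, in the planted process,

- the run is not cut off,
- $y$ is a decoy other than $x$, and
- every item that beats $x$ is a guard.

By Lemma 9, on $\mathcal A$ the adversary never departs from the planted process. The algorithm then outputs an item of value $0$, while the maximum is $3$. It remains to bound $\mathbb P(\mathcal A)$ from below.

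By Lemmas 7 and 8, with probability at least $\frac12\cdot\frac1{9J}\cdot\frac1{10}$ the run is not cut off, $x$ is eligible, and
$$(\theta_0,\kappa_0,\lambda_0)=(\theta(y),\kappa(y),\lambda(y)).$$
Fix such a pair $(R,\omega)$. We have $x\ne y$, because $y\in E$.

Let $W$ be the set of items that beat $x$. Then $|W|\le d$ and $W\cap E=\varnothing$. Each $w\in W$ beat $x$ by rule 3, so $\kappa(w)\in\{\lambda_0-1,\lambda_0-2\}$, and hence $\kappa(w)\neq\lambda_0$. Since $w\notin E$, its type is not $\theta_0$, it never forfeited, its label is unrecorded, and $\beta(w)$ is unread.

Therefore $\mathcal A$ occurs if the following three conditions hold.

1. $F(y)=1$.
2. For each of the first $d$ opponents $w$ of $y$, the bit $\alpha(w)$ equals the indicator that $y$ forfeited against $w$. Together with condition 1, this forces $\sigma_y=0$.
3. For each $w\in W$, we have $F(w)=0$, $\alpha(w)=\beta(w)=1$ and $\lambda(w)=\kappa_0$.

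The conditions involve distinct variables, since $y$ and its first $d$ opponents lie in $E$. By Lemma 8, their joint conditional probability is at least
$$\eta2^{-d}\cdot2^{-d}\cdot\Big(\frac{1-\eta}{12}\Big)^{d}\ \ge\ \eta\,96^{-d}.$$
Thus
$$\mathbb P(\mathcal A)\ \ge\ \frac{\eta\,96^{-d}}{180J}\ \ge\ e^{-Cq}$$
for an absolute constant $C$.

All randomness of the construction is independent of the algorithm's. By averaging, some fixed choice of it gives values and an adversary with at least this failure probability. ∎

#### 8.3.4 Proof of Theorem 3

First let $r=1$. For the linear bound, suppose the cost is at most $n/4$. Run the algorithm with all values equal to $0$, letting the smaller index win each comparison. In expectation, at most $n/2+1$ items are compared or returned. Now raise a uniformly random item to value $k+2$, and let it win its comparisons. With probability at least $1/2-1/n$, this item is neither compared nor returned, and the algorithm fails. This exceeds $1/3$ for $n\ge7$. Hence $Q_k(n,1,\delta)\ge n/4$.

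Now let $k<3$, and put
$$\Lambda=\min\Big\{\frac{\log(1/\delta)}{C},\ \Big(\frac{n}{2\cdot10^{10}}\Big)^{1/3}\Big\}.$$
If $\Lambda\le1$, the linear bound suffices. Otherwise let $q$ be the largest integer strictly below $\Lambda$, so that $q\ge\Lambda/2$. By Proposition 1, an algorithm of cost at most $qn$ fails on some instance with probability at least $e^{-Cq}>\delta$. Hence $Q_k(n,1,\delta)\ge n\Lambda/2$.

For a general rank, negating the values lets us assume $r\le(n+1)/2$. Given a maximum-finding instance on $n-r+1\ge n/2$ items, add $r-1$ artificial items whose values exceed all others by more than $k+1$. Comparisons involving them can be answered without a query. A correct output for rank $r$ in the enlarged instance is a correct output for the maximum of the original one. So $Q_k(n,r,\delta)\ge Q_k(n-r+1,1,\delta)$, and both bounds follow. ∎
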